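# Truthful Bandit Auctions with Bounded Rebates

Claude

*Autonomous unpublished manuscript*

## Abstract

A pay-per-click auction must learn click rates while giving advertisers a reason to bid truthfully. Randomized mechanisms can do so with the $\sqrt T$ regret of ordinary bandit algorithms, but the standard construction occasionally pays very large rebates, and its optimality is known only among black-box reductions. We determine the trade-off between rebates and regret over all truthful mechanisms. With $k\ge3$ advertisers, $T$ rounds and rebates of at most $M$ times the bid, the best regret attainable with probability $1-\delta$ is, up to logarithmic factors,

$$\sqrt{kT}+\min\Bigl\{\frac{k}{(M\delta)^2},\;k^{1/3}T^{2/3}\Bigr\}.$$

The lower bound holds for i.i.d. clicks and truthfulness in expectation. The matching mechanism handles adversarial clicks and is truthful for every click realization. We also obtain the optimal rate for every moment of the regret, and show that optimal worst-case regret together with logarithmic regret on easy instances requires polynomially large rebates.

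## 1. Introduction

Learning algorithms often depend on inputs from people who have a stake in the outcome. A basic example is the pay-per-click auction. Each of $k$ advertisers reports a value per click, and the platform displays one ad in each of $T$ rounds without knowing the click rates. Choosing the ads is a multi-armed bandit problem. The prices that make honest reports optimal, however, depend on what would have happened under other bids, and the platform does not observe this.

Babaioff, Sharma and Slivkins (2014) and Devanur and Kakade (2009) showed that this obstacle is costly for deterministic mechanisms. They proved lower bounds of order $T^{2/3}$ on the loss in welfare and in revenue, respectively. The welfare bound needs further structural assumptions when there are more than two advertisers.

Babaioff, Kleinberg and Slivkins (2015) recovered $\sqrt T$ expected regret by randomizing. Their reduction takes a monotone allocation rule, lowers each bid with probability $1/M$, and in that event refunds $M$ times the bid on every click. Keeping the loss in welfare small requires $M$ to grow with $T$. Slivkins (2011) asked for monotone rules with low regret under adversarial clicks, and a recent preprint (arXiv:2612.32604) addresses that question.

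Are such large refunds necessary? Wilkens and Sivan (2012) proved that the reduction is optimal in the worst case over allocation rules. Babaioff et al. (2014, Section 8) point out that this does not settle the matter for bandits, since the best mechanism need not come from a reduction. They leave open the optimal trade-off between the variability of payments and performance. They phrase the question in terms of variance; the other standard measures are the largest payment and the largest rebate (Babaioff et al., 2015, Section 2.1).

We settle the question for these last two measures, for $k\ge3$ and up to logarithmic factors. We show that **bounded payments force the regret to have a heavy tail, and we determine that tail**. The winner's price is essentially the largest mean reward among the losers. A maximum is not smooth where two losers tie, so estimating it with small bias and bounded output sometimes takes very many samples. Each sample means displaying an ad already known to be inferior.

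**Our contributions**

1. We prove a tail bound for every truthful mechanism with bounded payments. If its worst-case expected regret is $R$, then on some instance with a constant gap its regret exceeds $x$ with probability at least about $M^{-1}\sqrt{k/x}$. This holds for $x$ from $k$ up to about $k(T/R)^2$, and assumes no structure on the mechanism.
2. We construct an exactly truthful mechanism with a matching tail under adversarial clicks. It keeps regret $\tilde O(\sqrt{kT})$ for failure probabilities down to $M^{-1}(k/T)^{1/4}$. By comparison, lowering bids at random can cause linear regret with probability of order $1/M$.
3. We derive the minimax rates for quantiles and moments of the regret. When prices must lie between zero and the bid, the root-mean-square rate is $k^{2/5}T^{3/5}$, and the rate at confidence $1-1/T$ is $k^{1/3}T^{2/3}$.

## 2. A General Trade-off

We first fix the model, then state the lower bound, and finally build a mechanism that attains it. Proofs are in Appendix A. Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences.

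### 2.1. Truthful bandit auctions

Let $3\le k\le T$. An *instance* consists of bids $b\in[0,1]^k$ and an unknown table $\mu\in[0,1]^{T\times k}$. The clicks $Y_{t,j}\sim\mathrm{Bern}(\mu_{t,j})$ are independent. An instance is *stationary* if $\mu_{t,j}=\mu_j$ for all $t$. Tables with entries in $\{0,1\}$ describe an oblivious adversary.

In round $t$ the mechanism displays an agent $A_t$ and observes $Y_{t,A_t}$. Agent $i$ receives $C_i$ clicks in total and pays $P_i$. The payment may depend on the bids, the observed clicks and the mechanism's coins. An agent with value $v_i\in[0,1]$ has utility $v_iC_i-P_i$. The regret is the random variable

$$\mathrm{Reg}=\max_j\sum_{t=1}^Tb_j\mu_{t,j}-\sum_{t=1}^Tb_{A_t}\mu_{t,A_t}.$$

Fix $M\ge1$. We use two classes of mechanisms.

- A mechanism is **weakly $M$-bounded** if $|P_i|\le MT$ always and, for every stationary table and all bids of the others, bidding $v_i$ maximizes expected utility and a zero bid has expected payment zero.
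- A mechanism is **strongly $M$-bounded** if each click is charged a price in $[b_i-Mb_i,\,b_i]$ and, for every click realization and all bids of the others, bidding $v_i$ maximizes utility in expectation over the mechanism's coins.

Every strongly $M$-bounded mechanism is weakly $M$-bounded. Strongly $1$-bounded mechanisms never pay an advertiser and never charge more than the bid. Our lower bounds hold for the weak class, and our upper bounds are attained in the strong class.

### 2.2. From payments to estimation

Let $\mathcal G$ be the set of stationary instances in which all bids equal $1$, $\mu_1=1$, and $\mu_2,\dots,\mu_k\in[1/4,3/4]$. These are easy bandit problems, since agent 1 leads by at least $1/4$.

Truthfulness and low regret force agent 1's expected payment per round to be close to $\max_{j\ge2}\mu_j$. The mechanism therefore contains a bounded estimator of this maximum with small bias. Such an estimator needs many samples.

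**Lemma 2.1.** *Let $s\ge d\ge2$. A randomized procedure adaptively tosses $d$ coins, at most $s$ times in total, and outputs a number in $[-H,H]$. Suppose that its expected output is within $\beta$ of the largest success probability whenever all success probabilities lie in $[1/4,3/4]$. Then, for every integer $m\ge1$,*

$$\beta+eH2^{-m}\ \ge\ \frac{c}{m^3}\sqrt{\frac ds}.$$

A mechanism may use more than $s$ samples on a rare event. Since its payments are bounded, that event can remove only a limited amount of bias. This gives our main lower bound.

**Theorem 2.2.** *Let $L_0=\log(eMT)$. Suppose that a weakly $M$-bounded mechanism has expected regret at most $R$, with $R\ge1$, on every stationary instance. Then, for a universal $c_1\in(0,1]$ and all $x\in[k,T]$,*

$$\max_{\mathcal G}\ \mathbb P[\mathrm{Reg}>x]\ \ge\ \frac1{2M}\left(\frac{c_1}{L_0^3}\sqrt{\frac kx}-\frac{L_0R}{T}\right).$$

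### 2.3. A matching mechanism

A mechanism is truthful if each agent's display probability is nondecreasing in its bid and the expected rebate equals the integral of that probability over lower bids (Myerson, 1981; Archer and Tardos, 2001). We predict this integral by simulating the lower bids. A random level decides how much extra data the simulations receive. A rare audit removes the remaining bias.

**Blocks and slots.** Choose an integer $B\in[5k,T]$ and a number $\gamma\in(0,1/2]$. For a sufficiently large universal constant $C_0$, set

$$N=\lfloor T/B\rfloor,\qquad L=C_0\log\frac{MT}{\gamma},\qquad\eta=\frac1{4L^2\sqrt N},\qquad G=100T.$$

Round the bids down to multiples of $1/G$, and let $b$ denote the rounded vector from now on. Functions of a bid are extended to $[0,1]$ by rounding their argument down.

Split the rounds into $N$ blocks of length $B$, and give any leftover rounds to agent 1 for free. In each block $n$, assign distinct rounds to the $k$ agents uniformly at random, and call these rounds their *slots*. Let $y_{n,j}$ be the click that agent $j$ would receive in its slot. The mechanism *reads* $y_{n,j}$ by displaying $j$ there. Let $U_{n,j}$ be independent uniform variables on $[0,1]$.

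**Scores.** Put $f(v)=e^v$ for $v\ge0$ and $f(v)=1/(1-v)$ for $v\le0$. For $z\in\mathbb R^k$, let $\lambda(z)$ be the solution of $\sum_jf(z_j-\lambda)=k$. Define

$$\pi_j(z)=\frac{f(z_j-\lambda(z))}{k},\qquad\sigma_j(z)=1+(\lambda(z)-z_j)_+,\qquad\omega(u,s)=2s(1-su)_+.$$

The function $\omega(u,s)$ is a version of the importance weight $s\mathbf 1\{u\le1/s\}$ that is Lipschitz in $s$. This keeps runs with nearby bids close together.

Given bids $a$ and predictable *floors* $\tau_{n,j}\ge1$, define scores by $Z_1=a$ and

$$Z_{n+1,j}=Z_{n,j}+\eta\,a_jy_{n,j}\,\omega\bigl(U_{n,j},\max\{\sigma_j(Z_n),\tau_{n,j}\}\bigr)+\eta^2\sigma_j(Z_n).\tag{1}$$

Write $Z_n(a)$ for the solution with all floors equal to $1$. For the actual bids, abbreviate

$$\pi_n=\pi(Z_n(b)),\qquad\sigma_n=\sigma(Z_n(b)),\qquad S_n=1+\lambda(Z_n(b)).$$

The implicit normalization follows Audibert and Bubeck (2009), and Bubeck, Cohen and Li (2018) also combine exponential weights with a log-barrier. The last term of (1) is the confidence bonus of Exp3.P (Auer et al., 2002).

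**Levels.** Draw a single level $\Lambda$ with $\mathbb P[\Lambda=\ell]=2^{-\ell-1}$ for $\ell\ge0$. Define

$$\varepsilon_\ell=M2^{-\ell},\qquad\phi_n^\ell=\min\Bigl\{1,\frac{L^2\eta}{\varepsilon_\ell^2S_n}\Bigr\},\qquad q_{n,j}^\ell=\max\Bigl\{\frac1{\sigma_{n,j}},\phi_n^\ell\Bigr\}.$$

Let $\bar\phi_n$ and $\bar q_n$ be their averages over the law of $\Lambda$, and write $|q|=\sum_jq_j$. At level $\ell$, the mechanism reads $y_{n,j}$ when $U_{n,j}\le q_{n,j}^\ell$. In all other rounds of the block it displays an agent drawn from

$$\nu_n=\frac{B\pi_n-\bar q_n}{B-|\bar q_n|}.$$

Lemma A.1 shows that $\nu_n$ is a probability vector. Given the earlier blocks and $\Lambda=\ell$, each round of block $n$ has display distribution

$$\pi_n^\ell=\frac{q_n^\ell+(B-|q_n^\ell|)\,\nu_n}{B}.$$

The average of $\pi_n^\ell$ over levels is exactly $\pi_n$.

**Predicted rebates.** An agent with $b_i=0$ pays nothing. Fix a block $n$ and an agent with $b_i>0$. Let $Z_n^\ell(a)$ solve (1) with floors $\tau_{m,j}=1/q_{m,j}^\ell$. For $\ell\le\Lambda$, it uses only clicks that were read. The target rebate and its predictions are

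$$I=\int_0^{b_i}\pi_i\bigl(Z_n(u,b_{-i})\bigr)\,du,\qquad I_\ell=\int_0^{b_i}\min\bigl\{\pi_i\bigl(Z_n^\ell(u,b_{-i})\bigr),\ \pi_{n,i}\bigr\}\,du.$$

We combine the predictions while staying within the allowed range. Put

$$w_\ell=\frac{2^{-\ell-1}\pi_{n,i}^\ell}{\pi_{n,i}},\qquad W_\ell=\sum_{m>\ell}w_m,\qquad s_{-1}=0.$$

Let $s_\ell$ be the point of $[s_{\ell-1},\,s_{\ell-1}+w_\ell]$ nearest to $I_\ell/(Mb_i\pi_{n,i})-W_\ell/2$. The rebate per click at level $\ell$ is

$$\rho_\ell=Mb_i\,\frac{s_\ell-s_{\ell-1}}{w_\ell}\in[0,Mb_i].\tag{2}$$

It uses only the predictions $I_0,\dots,I_\ell$. This step combines randomized levels (Rhee and Glynn, 2015) with the nested intervals used in Bernoulli factories (Nacu and Peres, 2005; Łatuszyński et al., 2011).

**Audits.** With probability $\gamma$, the whole run is an audit. An audit reads every slot. In the other rounds it displays $i$ with probability $(1+b_i-\bar b)/k$, where $\bar b$ is the average bid. Its display probability and the corresponding integral are

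$$\pi_i^{\rm aud}(b)=\frac1B+\Bigl(1-\frac kB\Bigr)\frac{1+b_i-\bar b}{k},\qquad I^{\rm aud}=\int_0^{b_i}\pi_i^{\rm aud}(u,b_{-i})\,du.$$

Because it knows all earlier slot clicks, an audit can evaluate the bias of (2), averaging over the uniform variables alone:

$$\Gamma=\mathbb E_U\Bigl[I-\pi_{n,i}\sum_\ell w_\ell\rho_\ell\Bigr].$$

Its rebate per click is

$$\rho^{\rm aud}=\frac{I^{\rm aud}+\frac{1-\gamma}{\gamma}\,\Gamma}{\pi_i^{\rm aud}(b)}.\tag{3}$$

This is an inverse-probability correction to a prediction, as in Zrnic and Candès (2024). Csillag, Struchiner and Goedert (2025) keep such a corrected quantity nonnegative by bounding the sampling probability from below. We use the same device to keep $\rho^{\rm aud}$ in $[0,b_i]$.

> **Algorithm 1. Bandit auction with bounded rebates**
>
> 1. Round the bids. Draw $\Lambda$ and, independently, choose an audit with probability $\gamma$.
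> 2. For each block $n=1,\dots,N$, draw the slots and proceed as follows.
>    - In an audit, read all slots, fill the other rounds as described above, and charge $b_i-\rho^{\rm aud}$ per click.
>    - Otherwise, read the slots with $U_{n,j}\le q_{n,j}^\Lambda$, fill the other rounds from $\nu_n$, and charge $b_i-\rho_\Lambda$ per click. Then update the scores by (1).
> 3. Give the leftover rounds to agent 1 for free.

**Theorem 2.3.** *Algorithm 1 is strongly $M$-bounded.*

Its regret is governed by the level that it draws.

**Theorem 2.4.** *On every instance, with probability at least $1-2\gamma$, Algorithm 1 satisfies*

$$\mathrm{Reg}\ \le\ CL^3\sqrt{BT}+CL^4\,k\min\Bigl\{\frac TB,\frac{4^\Lambda}{M^2}\Bigr\}.$$

To compare with Theorem 2.2, set $R=\sqrt{BT}$ and ignore logarithms. The second term exceeds $x$ with probability of order $M^{-1}\sqrt{k/x}$, and it is capped at $k(T/R)^2$. Both the tail and its cutoff agree with the lower bound.

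These results concern information rather than running time, and we make no efficiency claim for evaluating $\Gamma$. The lower bound uses two losing agents, so the case $k=2$ remains open.

## 3. Case Studies

We apply the two bounds to three ways of measuring performance.

### 3.1. High-Probability Regret: The Return of the $T^{2/3}$ Barrier

Without incentive constraints, high confidence costs only a logarithmic factor (Auer et al., 2002). With bounded payments it can cost a power of $T$.

**Theorem 3.1.** *Let $0<\delta\le1/4$ and*

$$Q^\star=\sqrt{kT}+\min\bigl\{k/(M\delta)^2,\ k^{1/3}T^{2/3}\bigr\}.$$

*(i) If a weakly $M$-bounded mechanism satisfies $\mathbb P[\mathrm{Reg}>Q]\le\delta$ on every stationary instance, then $Q\ge cQ^\star/\log^8(eMT)$.*

*(ii) Some strongly $M$-bounded mechanism satisfies $\mathbb P[\mathrm{Reg}>CQ^\star\log^4(MT/\delta)]\le\delta$ on every instance.*

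The rate depends on the rebate cap and the failure probability only through their product.

| Range of $M\delta$ | Optimal regret, up to logarithms |
|---|---|
| $M\delta\ge(k/T)^{1/4}$ | $\sqrt{kT}$ |
| $(k/T)^{1/3}\le M\delta\le(k/T)^{1/4}$ | $k/(M\delta)^2$ |
| $M\delta\le(k/T)^{1/3}$ | $k^{1/3}T^{2/3}$ |

On stationary instances, the last row is already the rate of the deterministic explore-then-commit auction of Babaioff et al. (2014). In that regime, randomization gives no polynomial improvement.

### 3.2. Moments of the Regret: Between $\sqrt T$ and $T^{2/3}$

**Proposition 3.2.** *Fix $p\in[1,\infty)$. The minimax value of $\mathbb E[(\mathrm{Reg})_+^p]^{1/p}$ is*

$$\sqrt{kT}+\left(\frac{k^pT^{2p-1}}{M}\right)^{1/(3p-1)},$$

*up to factors polynomial in $p$ and $\log(MT)$. This holds for either class of mechanisms, and for either stationary or arbitrary instances.*

For $M=1$, the exponent of $T$ is $(2p-1)/(3p-1)$. It equals $1/2$ at $p=1$ and $3/5$ at $p=2$, and it tends to $2/3$. The classical randomized and deterministic rates are thus the two ends of one family.

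### 3.3. Easy Instances: Logarithmic Regret Needs Large Rebates

With unrestricted rebates, a truthful mechanism can have near-optimal worst-case regret and logarithmic regret on instances with a constant gap (Babaioff et al., 2015). Small rebates rule out this combination.

**Proposition 3.3.** *Under the assumptions of Theorem 2.2, suppose that $\sqrt{kT}\le R\le c_1T/(2L_0^4)$. Then some instance in $\mathcal G$ has*

$$\mathbb E[\mathrm{Reg}]\ \ge\ \frac{c\,kT}{MR\,L_0^7}.$$

In particular, worst-case regret $\tilde O(\sqrt{kT})$ together with regret $\tilde O(k)$ on $\mathcal G$ requires $M=\tilde\Omega(\sqrt{T/k})$.

## Impact Statement

This work is theoretical. It shows that capping an auction's financial exposure can shift risk onto the quality of its allocations, in a way that expected regret does not reveal.

## A. Proofs

### A.1. The lower bound

We use two classical facts about a real polynomial $g$ of degree at most $m$, where $m\ge1$.

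- **Bernstein (1914).** For every $a>0$, $\max_{z\in[-a,a]}\bigl|g(z)-|z|\bigr|\ge ca/m$.
- **Markov's polynomial inequality.** On an interval of length $a$, $\max|g'|\le(2m^2/a)\max|g|$.

Extending a coin-tossing procedure to complex success probabilities is a technique of Nacu and Peres (2005). The second case below adapts the argument of Nisan and Szegedy (1994) for the OR function.

**Proof of Lemma 2.1.** We begin with two observations.

First, consider a decision tree of depth at most $D$ that reads independent $\mathrm{Bern}(v)$ bits and has outputs in $[-H,H]$. Its expected output is a polynomial in $v$. By induction on the depth, the modulus of this polynomial at a complex $v$ is at most

$$H(|v|+|1-v|)^D.\tag{4}$$

Second, suppose that a polynomial $g$ satisfies $|g|\le eH$ on the disc $|z|\le r$. By Cauchy's estimates, its Taylor polynomial $g_m$ of degree $m$ satisfies

$$|g-g_m|\le eH2^{-m}\qquad\text{on }|z|\le r/2.\tag{5}$$

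Write $\beta'=\beta+eH2^{-m}$.

*Case 1: $d<4m^2$.* Give the first coin success probability $1/2+z$ and the others $1/2$. Let $g(z)$ be the expected output. Condition on all randomness except the first coin's tosses and apply (4). This gives

$$|g(z)|\le H\bigl(|\tfrac12+z|+|\tfrac12-z|\bigr)^s\le H(1+4|z|^2)^{s/2}.$$

Hence (5) applies with $r=1/(2\sqrt s)$. On $[-r/2,r/2]$, the polynomial $g_m$ is within $\beta'$ of $(1+z+|z|)/2$. Applying Bernstein's theorem to $2g_m(z)-1-z$ yields

$$\beta'\ge\frac{c}{m\sqrt s}\ge\frac{c}{2m^2}\sqrt{\frac ds}.$$

*Case 2: $d\ge4m^2$.* Put

$$\alpha=\frac1{32m^2},\qquad h=\frac{\alpha^{3/2}}2\sqrt{\frac ds}\le\frac14,\qquad n_0=\Bigl\lceil\frac s{\alpha d}\Bigr\rceil\le\frac{2s}{\alpha d}.$$

Give coin $j$ success probability $1/2+h\theta_j$, where the $\theta_j$ are independent $\mathrm{Bern}(z)$ bits. Let $g(z)$ be the expected output. For $z\in[0,1]$,

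$$\bigl|g(z)-\tfrac12-h\bigl(1-(1-z)^d\bigr)\bigr|\le\beta.\tag{6}$$

We simulate the procedure while reading few of the bits $\theta_j$. Let $\chi$ be the total variation distance between the two possible laws of a coin's first $n_0$ tosses. Pinsker's inequality gives $\chi\le h\sqrt{2n_0}\le\alpha$. These two laws can be written as $(1-\chi)Q+\chi Q_\theta$, with $Q$ not depending on $\theta$.

Mark each coin independently with probability $\chi$. For an unmarked coin, draw its first $n_0$ tosses from $Q$. For a marked coin, read $\theta_j$ and draw them from $Q_{\theta_j}$. If the procedure asks for more than $n_0$ tosses of a coin, read its bit and generate the later tosses directly.

This simulation is exact. It reads the marked bits and at most $s/n_0\le\alpha d$ others. Conditioning on its randomness, applying (4) and averaging gives

$$|g(z)|\le H(1+2|z|)^{\alpha d}(1+2\chi|z|)^d\le He^{4\alpha d|z|}.$$

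Thus (5) applies with $r=8m^2/d$. Note that $1/d\le r/2\le1$.

Suppose that $\beta'\le h/8$. By (6), $|g_m-1/2-h/2|\le5h/8$ on $[0,r/2]$. Markov's inequality gives $|g_m'|\le5hd/16$ there, so $g_m(1/d)-g_m(0)\le5h/16$. But (6) also gives

$$g_m(1/d)-g_m(0)\ge h(1-1/e)-h/4>5h/16.$$

This contradiction shows that $\beta'>h/8=cm^{-3}\sqrt{d/s}$. ∎

**Proof of Theorem 2.2.** Fix click rates from $\mathcal G$ and let $\mu^\star=\max_{j\ge2}\mu_j$. Let $X(u)\in[0,T]$ be agent 1's expected number of clicks when it bids $u$ and all others bid $1$. Since $\mu_1=1$, this is also its expected number of displays. The regret assumption gives

$$X(u)\le\frac R{\mu^\star-u}\quad(u<\mu^\star),\qquad T-X(u)\le\frac R{u-\mu^\star}\quad(u>\mu^\star).$$

By Myerson's payment identity, truthfulness and the zero payment at bid zero imply that, at bid $1$,

$$\mathbb E[C_1-P_1]=\int_0^1X(u)\,du=T(1-\mu^\star)+\int_0^{\mu^\star}X(u)\,du-\int_{\mu^\star}^1(T-X(u))\,du.$$

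Each of the last two integrals is nonnegative and at most

$$\int_0^1\min\{T,R/v\}\,dv\le1+R\log T\le L_0R.$$

Therefore $V=1-(C_1-P_1)/T$ satisfies $|V|\le2M$ and $|\mathbb EV-\mu^\star|\le L_0R/T$.

Now simulate the mechanism with all bids equal to $1$, using $d=k-1$ coins for the clicks of agents $2,\dots,k$. Output $V$, unless the mechanism requests more than $4x$ tosses, in which case stop and output $0$. Every toss contributes at least $1/4$ to the regret, so stopping early implies $\mathrm{Reg}>x$. The resulting procedure has bias at most

$$\beta=\frac{L_0R}T+2M\max_{\mathcal G}\mathbb P[\mathrm{Reg}>x].$$

Apply Lemma 2.1 with $s=4x$, $H=2M$ and $m=\lceil CL_0\rceil$. We have $d/s\ge k/(6x)\ge1/(2T)$. For large $C$, the term $eH2^{-m}$ is therefore at most half of the lemma's right-hand side. Hence $\beta\ge c\,L_0^{-3}\sqrt{k/x}$. Taking $c_1<c$ makes the claimed bound hold on some instance of $\mathcal G$, even if the supremum is not attained. ∎

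### A.2. Properties of the scores

We use Freedman's (1975) inequality in the following form. Suppose that martingale differences are bounded in absolute value by $a$, and that their conditional variances sum to at most $v$. Then some partial sum has absolute value at least $t$ with probability at most $2\exp(-t^2/(2v+2at))$.

Call an event *likely* if it fails with probability at most $Ce^{-cL}$, with constants that do not depend on $C_0$. We will intersect $O(T^4)$ likely events at a time. We take $C_0$ large enough that each such intersection fails with probability at most

$$\delta_0=\frac{\gamma}{250MT^2}.$$

The definitions also give $\eta\le1/100$ and $\eta^2N=1/(16L^4)$.

For $U$ uniform on $[0,1]$ and $s,s'\ge1$, direct calculation gives

$$\mathbb E\,\omega(U,s)=1,\quad\mathbb E\,\omega(U,s)^2=\tfrac43s,\quad0\le\omega(U,s)\le2s,\quad|\omega(U,s)-\omega(U,s')|\le2|s-s'|.\tag{7}$$

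The function $\lambda$ is nondecreasing in each coordinate and satisfies $\lambda(z+t\mathbf 1)=\lambda(z)+t$. Hence $\lambda$ is $1$-Lipschitz and each $\sigma_j$ is $2$-Lipschitz in the sup norm. The same two properties give

$$z_i'-z_i\ge z_j'-z_j\ \text{ for all }j\quad\Longrightarrow\quad\pi_i(z')\ge\pi_i(z).\tag{8}$$

The following facts are also immediate from the definitions:

$$\min_jz_j\le\lambda(z)\le\max_jz_j\le\lambda(z)+\log k,\qquad\frac1k\le\pi_j\sigma_j\le\pi_j+\frac1k,\qquad(\log f)'(v)=\frac1{1+(-v)_+}.\tag{9}$$

**Lemma A.1.** *For any bids, the scores without floors satisfy the following for $n\le N+1$.*

*(i) $S_n$ is nondecreasing, and $\sigma_{n,j}\le S_n\le4\sqrt N=1/(L^2\eta)$.*

*(ii) $\bar\phi_n\le\frac32L\sqrt{\eta/S_n}\le\frac3{2S_n}$.*

*(iii) $\frac12\pi_n\le\nu_n\le\frac54\pi_n$ and $\pi_n^\ell\ge\frac25\pi_n$, coordinatewise.*

**Proof.** Scores are nonnegative and nondecreasing. So $S_n$ is nondecreasing and $\sigma_{n,j}\le S_n$. Score $j$ increases by at most $3\eta\sigma_{n,j}$ in one block, and

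$$z_j+3\eta\sigma_j(z)\le\max\{z_j,\lambda(z)\}+3\eta.$$

The largest score thus increases by at most $3\eta$ per block. Hence $S_n\le2+3\eta N\le4\sqrt N$, which proves (i).

For every $v>0$,

$$\mathbb E\min\{1,4^\Lambda v^2\}\le\tfrac32v.\tag{10}$$

This is trivial for $v\ge1$. Otherwise choose $m$ with $2^mv\in[1,2)$. Splitting the expectation at $\Lambda=m$ bounds it by $2^{m-1}v^2+2^{-m}\le3v/2$. Now (10), $M\ge1$ and (i) give (ii).

It follows that $\bar q_{n,j}\le5/(2\sigma_{n,j})\le B\pi_{n,j}/2$, by (9) and $B\ge5k$. Both $|\bar q_n|$ and $|q_n^\ell|$ are at most $B/5$. Substituting into the definitions gives (iii). ∎

**Lemma A.2.** *Let $r_{n,j}$ be the conditional mean of $b_jy_{n,j}$ given the earlier blocks. For each $j$, it is likely that*

$$\eta\sum_{m<n}r_{m,j}\le Z_{n,j}(b)+L\qquad\text{for all }n\le N+1.$$

*The same holds conditionally on all slot clicks, with $r_{n,j}=b_jy_{n,j}$.*

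**Proof.** The variable $X=b_jy_{n,j}\,\omega(U_{n,j},\sigma_{n,j})$ is nonnegative. Its conditional mean is $r_{n,j}$, and its conditional second moment is at most $4\sigma_{n,j}/3$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the conditional mean of $e^{-\eta X}$ is at most $\exp(-\eta r_{n,j}+\eta^2\sigma_{n,j})$.

Thus $\exp\bigl(\eta\sum_{m<n}r_{m,j}-Z_{n,j}(b)\bigr)$ is a nonnegative supermartingale with initial value at most $1$. By Ville's inequality, it ever exceeds $e^L$ with probability at most $e^{-L}$. ∎

### A.3. Truthfulness

Fix a block $n$, an agent $i$, the bids, and all slot clicks before block $n$. Probabilities in the next three lemmas are over the variables $U$. Write

$$Z(u)=Z_n(u,b_{-i}),\qquad Z^\ell(u)=Z_n^\ell(u,b_{-i}),\qquad K_m=1+\eta\sum_{m'<m}y_{m',i},$$

and set $K=K_n$ and $S=S_n$. Let $\mathbf e_i$ be the $i$-th unit vector. Call a level *intermediate* if $1/(4\sqrt N)<\varepsilon_\ell<10$. There are $O(\log T)$ such levels.

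**Lemma A.3.** *With probability at least $1-\delta_0$, both of the following hold.*

*(a) For all grid points $u\le v$ in $[0,1]$,*
$$\|Z(v)-Z(u)-(v-u)K\mathbf e_i\|_\infty\le(v-u)K/4.$$

*(b) For all grid points $u\le b_i$ and all intermediate levels $\ell$,*
$$\|Z^\ell(u)-Z(u)\|_\infty\le\varepsilon_\ell S/400.$$

**Proof.** We compare two solutions of (1) driven by the same variables $U$. The first, $X$, has bids $a$ and no floors. The second, $X'$, has bids $a'=a+t\mathbf e_i$ and floors $\tau$. Put $E_m=X_m'-X_m-tK_m\mathbf e_i$, so that $E_1=0$.

Abbreviate $\sigma=\sigma_j(X_m)$, $\sigma'=\sigma_j(X_m')$ and $\omega(s)=\omega(U_{m,j},s)$. Then

$$E_{m+1,j}-E_{m,j}=\eta a_j'y_{m,j}\bigl[\omega(\sigma')-\omega(\sigma)\bigr]+\eta^2(\sigma'-\sigma)+\zeta_{m,j},\tag{11}$$

where

$$\zeta_{m,j}=\eta(a_j'-a_j)y_{m,j}\bigl[\omega(\sigma)-1\bigr]+\eta a_j'y_{m,j}\bigl[\omega(\max\{\sigma',\tau_{m,j}\})-\omega(\sigma')\bigr].$$

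By (7), the first and third terms of (11) are martingale differences.

Fix a deterministic $\theta>0$ with $\theta\ge tK/4$, and stop when $\|E_m\|_\infty$ first exceeds $\theta$. Before that time, $\|X_m'-X_m\|_\infty\le5\theta$, so $|\sigma'-\sigma|\le10\theta$. The first term of (11) is then bounded by $20\eta\theta$. By Freedman's inequality, its stopped partial sums are likely to stay below $\theta/3$ in absolute value. The second term contributes at most $10\eta^2N\theta<\theta/3$ in total.

It therefore suffices to show that, for each $j$ and up to the stopping time,

$$|\zeta_{m,j}|\le C\theta/L,\qquad\sum_{m<n}\mathbb E[\zeta_{m,j}^2\mid\text{past}]\le C\theta^2/L.\tag{12}$$

Indeed, the third sum is then also likely to stay below $\theta/3$. On the intersection of these $2k$ likely events, the stopped process never exceeds $\theta$, and so $\|E_n\|_\infty\le\theta$.

*Part (a).* Take adjacent grid points, so that $t=1/G$. Use no floors and set $\theta=tK/4$. Lemma A.1 gives $\eta\sigma\le L^{-2}$. Hence $|\zeta_{m,j}|\le2t/L^2$, and the conditional variances sum to at most $4t^2K/(3L^2)$. Since $K\ge1$, (12) holds. Summing over adjacent grid points gives (a).

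*Part (b).* Take $t=0$, $a=(u,b_{-i})$ and $\tau_{m,j}=1/q_{m,j}^\ell$. Since $S$ is random, we first fix an integer $s\in[1,\lceil4\sqrt N\rceil]$ that satisfies the deterministic condition

$$\max_j\ \eta b_j\sum_{m<n}y_{m,j}\le3Ls.\tag{13}$$

Set $\theta=\varepsilon_\ell s/800$, and additionally stop when $S_m>s$.

The variable $\zeta_{m,j}$ vanishes unless $\tau_{m,j}>\sigma'\ge1$. In that case $\phi_m^\ell<1$, so before stopping we have $\eta\tau_{m,j}\le\varepsilon_\ell^2s/L^2$. Hence $|\zeta_{m,j}|\le2\varepsilon_\ell^2s/L^2$. By (7) and (13), the conditional variances sum to at most

$$\frac83\cdot\frac{\varepsilon_\ell^2s}{L^2}\cdot\eta b_j\sum_{m<n}y_{m,j}\le\frac{8\varepsilon_\ell^2s^2}L.$$

Since $\varepsilon_\ell<10$, (12) holds. On the corresponding likely events, $S\le s$ therefore implies $\|E_n\|_\infty\le\varepsilon_\ell s/800$.

Intersect these events over $u$, $\ell$ and $s$, together with the events of Lemma A.2. That lemma and (9) give

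$$\eta b_j\sum_{m<n}y_{m,j}\le S+\log k+L\le3LS.$$

So $s=\lceil S\rceil\le2S$ satisfies (13), and (b) follows. In total we have used $O(T^4)$ likely events. ∎

We next turn accuracy of the scores into accuracy of the predicted rebates.

**Lemma A.4.** *On the event of Lemma A.3, $\psi(u)=\pi_i(Z(u))$ is nondecreasing, and*

$$|I_\ell-I|\le\frac{\varepsilon_\ell}{10}\,b_i\pi_{n,i}\qquad\text{for every }\ell\ge0.$$

**Proof.** Monotonicity follows from (a) and (8). Since $\psi(b_i)=\pi_{n,i}$, both $I$ and $I_\ell$ lie in $[0,b_i\pi_{n,i}]$. This settles the case $\varepsilon_\ell\ge10$. If $\varepsilon_\ell\le1/(4\sqrt N)$, then Lemma A.1(i) gives $\phi_m^\ell=1$ for all $m$. All floors then equal $1$, and $I_\ell=I$.

Consider an intermediate level. Put $\kappa=\varepsilon_\ell S/400$ and $\psi_\ell(u)=\min\{\pi_i(Z^\ell(u)),\pi_{n,i}\}$.

*Case 1: $b_iK>S/5$.* Here an error in the scores can be absorbed by a small change of bid. Since $K\le2\sqrt N$, we have $4\kappa/K\ge1/(800N)\ge1/G$. Let $\Delta$ be $4\kappa/K$ rounded up to a multiple of $1/G$. Then

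$$\Delta\le8\kappa/K\le\varepsilon_\ell b_i/10.$$

By (a), raising the bid by $\Delta$ increases score $i$, relative to every other score, by at least $\Delta K/2\ge2\kappa$. Let $\tilde\psi$ equal $\psi$ on $[0,b_i]$, zero to the left, and $\pi_{n,i}$ to the right. Then (b) and (8) give

$$\tilde\psi(u-\Delta)\le\psi_\ell(u)\le\tilde\psi(u+\Delta)\qquad(0\le u\le b_i).$$

Integrating yields $|I_\ell-I|\le\Delta\pi_{n,i}$, as required.

*Case 2: $b_iK\le S/5$.* Here the display probability is insensitive to the scores. By (a), $1+\lambda(Z(0))\le5S/4$. At bid zero, score $i$ grows only through the bonus, so $Z_i(0)\le\frac54\eta^2NS\le S/5$. Using (a) again, for $u\le b_i$,

$$1+\lambda(Z(u))-Z_i(u)\ge S-\tfrac54(b_i-u)K-\tfrac54uK-\tfrac15S\ge\tfrac{11}{20}S.$$

Passing from $Z(u)$ to $Z^\ell(u)$ changes $z_i-\lambda(z)$ by at most $2\kappa\le S/20$. By (9), $(\log f)'\le2/S$ between these two values. Thus $\log\psi_\ell(u)$ and $\log\psi(u)$ differ by at most $4\kappa/S=\varepsilon_\ell/100$. Both probabilities are at most $\pi_{n,i}$, so they differ by at most $\varepsilon_\ell\pi_{n,i}/100$. Integrating finishes the proof. ∎

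**Lemma A.5.** *If $b_i>0$, then on the event of Lemma A.3, $\pi_{n,i}\sum_\ell w_\ell\rho_\ell=I$.*

**Proof.** Put $z=I/(Mb_i\pi_{n,i})\in[0,1]$ and $z_\ell=I_\ell/(Mb_i\pi_{n,i})$. The weights $w_\ell$ sum to $1$, and Lemma A.1(iii) gives $W_\ell\ge2^{-\ell}/5$. By Lemma A.4,

$$|z_\ell-z|\le2^{-\ell}/10\le W_\ell/2.$$

We show by induction that $s_\ell\le z\le s_\ell+W_\ell$. This holds at $\ell=-1$, where $W_{-1}=1$. For the inductive step, let $t=z_\ell-W_\ell/2$, so that $t\le z\le t+W_\ell$. There are three possibilities.

- If $s_\ell=t$, the claim is immediate.
- If $s_\ell>t$, then $s_\ell=s_{\ell-1}\le z\le t+W_\ell\le s_\ell+W_\ell$.
- If $s_\ell<t$, then $s_\ell=s_{\ell-1}+w_\ell$, and $s_\ell\le z\le s_{\ell-1}+W_{\ell-1}=s_\ell+W_\ell$.

Since $W_\ell\to0$, we get $s_\ell\to z$. By (2), the sum $\sum_\ell w_\ell\rho_\ell$ telescopes to $Mb_iz$. ∎

**Proof of Theorem 2.3.** Let $\xi=1/(250T^2)$, so that $M\delta_0=\gamma\xi$.

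*Prices.* We have $\pi_i^{\rm aud}\ge1/B\ge\xi$. One grid step in $b_i$ increases $\pi_i^{\rm aud}$ by at least $2/(5kG)\ge\xi$. Therefore

$$b_i\xi\le I^{\rm aud}\le b_i\bigl(\pi_i^{\rm aud}(b)-\xi\bigr).$$

Both terms in the definition of $\Gamma$ lie in $[0,Mb_i]$. By Lemma A.5, they agree with probability at least $1-\delta_0$. Hence $|\Gamma|\le\gamma b_i\xi$, and (3) gives $\rho^{\rm aud}\in[0,b_i]$. Together with (2), this puts every price in $[b_i-Mb_i,b_i]$. This interval is contained in the corresponding interval for the unrounded bid.

*Incentives.* Fix a click realization and a round $t$ in block $n$. Condition on the slots of the earlier blocks, whose law does not depend on the bids. The probability of displaying $i$ in round $t$ at bid $u$ is

$$x(u)=(1-\gamma)\,\mathbb E_U[\psi(u)]+\gamma\,\pi_i^{\rm aud}(u,b_{-i}).$$

In one grid step, the first term decreases by at most $\delta_0$, by Lemma A.4. The second increases by at least $\gamma\xi\ge\delta_0$. So $x$ is nondecreasing.

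Rebates are determined before the block begins. The expectation of the rebate times $\mathbf 1\{A_t=i\}$ is therefore

$$(1-\gamma)\bigl(\mathbb E_U[I]-\Gamma\bigr)+\gamma I^{\rm aud}+(1-\gamma)\Gamma=\int_0^{b_i}x(u)\,du.$$

An agent with value $v_i$ thus obtains from round $t$ the expected utility

$$Y_{t,i}\Bigl[(v_i-b_i)\,x(b_i)+\int_0^{b_i}x(u)\,du\Bigr]\le Y_{t,i}\int_0^{v_i}x(u)\,du.$$

The inequality holds because $x$ is nondecreasing. It is an equality when $b_i$ is the rounding of $v_i$, since $x$ is constant between them. Averaging over slots and summing over rounds proves truthfulness. ∎

### A.4. The regret of the mechanism

**Proof of Theorem 2.4.** Condition on a run that is not an audit, and on $\Lambda=\ell$. Write $Z_n=Z_n(b)$, $d_n=Z_{n+1}-Z_n$ and

$$r_{n,j}=\frac{b_j}B\sum_{t\in\text{block }n}\mu_{t,j}.$$

*Step 1: the regret of $\pi_n$.* Let $F(v)=\int_0^vf$ and

$$\Phi(z)=\min_{\lambda'}\Bigl\{\lambda'+\frac1k\sum_jF(z_j-\lambda')\Bigr\}.$$

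The minimizer is $\lambda(z)$, and $\Phi$ is convex with gradient $\pi$. For $z\ge0$,

$$0\le\lambda(z)-\log(1+\lambda(z))\le\Phi(z)\le\max_jz_j.\tag{14}$$

The middle inequality uses $F(z_j-\lambda)\ge F(-\lambda)$, and the last takes $\lambda'=\max_jz_j$.

We have $0\le d_{n,j}\le3\eta\sigma_{n,j}$, so (9) gives $0\le\langle\pi_n,d_n\rangle\le6\eta$. Also by (9), adding $d_{n,j}$ to the argument $Z_{n,j}-\lambda(Z_n)$ multiplies $f$ by at most $e^{3\eta/(1-3\eta)}\le1+4\eta$. Using convexity on the left and $\lambda'=\lambda(Z_n)$ on the right,

$$\langle\pi_n,d_n\rangle\le\Phi(Z_{n+1})-\Phi(Z_n)\le\langle\pi_n,d_n\rangle+24\eta^2.$$

The conditional mean of $\langle\pi_n,d_n\rangle$ is within $2\eta^2$ of $\eta\langle\pi_n,r_n\rangle$. By Freedman's inequality, it is likely that

$$\Bigl|\Phi(Z_n)-\Phi(Z_1)-\eta\sum_{m<n}\langle\pi_m,r_m\rangle\Bigr|\le1\qquad\text{for all }n\le N+1.\tag{15}$$

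Work on this event and those of Lemma A.2. By (9) and (14),

$$\Phi(Z_{N+1})-\Phi(Z_1)\ge\max_jZ_{N+1,j}-\log(4k\sqrt N)-1.$$

Combining this with (15) and Lemma A.2,

$$\max_j\sum_nr_{n,j}-\sum_n\langle\pi_n,r_n\rangle\le\frac{2L}\eta=8L^3\sqrt N.\tag{16}$$

*Step 2: the cost of the level.* Let $(v_n)$ be either $(r_{n,j})$ for a fixed $j$, or $(\langle\pi_n,r_n\rangle)$. Lemma A.2 in the first case, and (14) and (15) in the second, give $\eta\sum_{m<n}v_m\le\max_jZ_{n,j}+L$. With $V_n=1+\sum_{m\le n}v_m$, it follows from (9) that

$$\frac\eta{S_n}\le\frac{3L}{V_n}.\tag{17}$$

Since $1/\sigma_{n,j}\le q_{n,j}^\ell\le1/\sigma_{n,j}+\phi_n^\ell$ at every level, we have coordinatewise

$$B(\pi_n-\pi_n^\ell)=(\bar q_n-q_n^\ell)+(|q_n^\ell|-|\bar q_n|)\,\nu_n\le\bar\phi_n\mathbf 1+k\phi_n^\ell\nu_n.$$

We take the inner product with $r_n\ge0$ and sum over blocks. Comparison with integrals gives $\sum_nv_n/\sqrt{V_n}\le2\sqrt N$ and $\sum_nv_n/V_n\le\log(1+N)$. By (17) and Lemma A.1,

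$$\sum_j\sum_n\bar\phi_nr_{n,j}\le CkL^{3/2}\sqrt N,\qquad k\sum_n\phi_n^\ell\langle\nu_n,r_n\rangle\le\min\Bigl\{kN,\ \frac{CkL^4}{\varepsilon_\ell^2}\Bigr\}.\tag{18}$$

*Step 3: realized displays.* The sum of $b_{A_t}\mu_{t,A_t}$ over block $n$ lies in $[0,B]$ and has conditional mean $B\langle\pi_n^\ell,r_n\rangle$. By Freedman's inequality, the total is likely to be within $BL\sqrt N$ of the sum of these means. Leftover rounds cost at most $B$, and rounding the bids costs at most $1$.

Multiply (16) by $B$, then add (18) and these three terms. Since $k\le B$ and $B\sqrt N\le\sqrt{BT}$, the stated bound follows. It can fail only in an audit or on an event of probability at most $\delta_0\le\gamma$. ∎

### A.5. The case studies

We first recall the usual bandit lower bound (Auer et al., 2002), in the form that we need.

**Lemma A.6.** *Every mechanism has a stationary instance with $\mathbb P[\mathrm{Reg}>\sqrt{kT}/24]>1/4$.*

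**Proof.** Let all bids be $1$ and all click rates be $1/2$. Some agent $j$ has at most $T/k\le T/3$ expected displays. With probability at least $1/2$, it is displayed fewer than $2T/3$ times.

Raise its click rate by $\Delta=\frac18\sqrt{k/T}$. The relative entropy from the original transcript law to the new one is at most $4\Delta^2T/k=1/16$. By Pinsker's inequality, the same event still has probability greater than $1/4$. On that event, the regret exceeds $\Delta T/3$. ∎

**Proof of Theorem 3.1.** *(i)* We may assume that $Q\le T$. Lemma A.6 gives $Q\ge\sqrt{kT}/24$, so $x=\max\{Q,k\}$ satisfies $x\le24Q$. The expected regret on stationary instances is at most $R=x+\delta T$. Theorem 2.2 now gives

$$\frac{c_1}{L_0^3}\sqrt{\frac kx}\le2M\delta+L_0\Bigl(\frac xT+\delta\Bigr)\le3L_0M\delta+\frac{L_0x}T.$$

One of the two terms on the right is at least half of the left-hand side. In either case,

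$$x\ge cL_0^{-8}\min\{k/(M\delta)^2,\ k^{1/3}T^{2/3}\}.$$

Together with $Q\ge\sqrt{kT}/24$, this proves (i).

*(ii)* If $T\le12k$, always display agent 1 for free, which has regret $O(\sqrt{kT})$. Otherwise use Algorithm 1 with $\gamma=\delta/4$. With probability at least $1-\delta/2$, we have $2^\Lambda\le2/\delta$. By Theorem 2.4, the following bounds then hold with probability at least $1-\delta$.

- With $B=5k$, the regret is at most $CL^4\bigl(\sqrt{kT}+k/(M\delta)^2\bigr)$.
- With $B=\lceil5k^{2/3}T^{1/3}\rceil\le T$, the regret is at most $CL^4k^{1/3}T^{2/3}$.

Choose the better value of $B$. Theorem 2.3 shows that the mechanism is strongly $M$-bounded. ∎

**Proof of Proposition 3.3.** Take $x=k\bigl(c_1T/(2L_0^4R)\bigr)^2$. The assumptions on $R$ give $x\in[k,T]$. By Theorem 2.2, some instance in $\mathcal G$ has $\mathbb P[\mathrm{Reg}>x]\ge L_0R/(2MT)$. Regret is nonnegative on stationary instances, so for every $p\ge1$,

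$$\mathbb E[\mathrm{Reg}^p]\ge k^p\Bigl(\frac{c_1T}{2L_0^4R}\Bigr)^{2p}\frac{L_0R}{2MT}.\tag{19}$$

The case $p=1$ is the claim. ∎

**Proof of Proposition 3.2.** Write $R_p=(k^pT^{2p-1}/M)^{1/(3p-1)}$, and note that $R_p\le T$.

For the lower bound, suppose that a weakly $M$-bounded mechanism has $\mathbb E[\mathrm{Reg}^p]^{1/p}\le R/96$ on all stationary instances. Its expected regret is then at most $R$, and Lemma A.6 gives $R\ge\sqrt{kT}$. If $R>c_1T/(2L_0^4)$, then $R\ge cR_p/L_0^4$ directly. Otherwise (19) applies, and its left-hand side is at most $R^p$. Rearranging, and using $2p/(3p-1)\le1$, again gives $R\ge cR_p/L_0^4$.

For the upper bound, the case $T<5k$ is trivial. Otherwise run Algorithm 1 with $\gamma=T^{-p}$. The exceptional event of Theorem 2.4 contributes at most $2$ to the $p$-th moment. With $n=T/B$, inequality (10) gives

$$\mathbb E\bigl[\min\{n,4^\Lambda/M^2\}^p\bigr]\le n^p\,\mathbb E\min\Bigl\{1,\frac{4^\Lambda}{M^2n}\Bigr\}\le\frac{3n^{p-1/2}}{2M}.$$

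Therefore

$$\mathbb E[(\mathrm{Reg})_+^p]^{1/p}\le CL^4\Bigl(\sqrt{BT}+kM^{-1/p}(T/B)^{1-1/(2p)}\Bigr).$$

Choose $B=\max\{5k,\lceil R_p^2/T\rceil\}\le T$. The first term in parentheses is $O(\sqrt{kT}+R_p)$, and the second is at most $R_p$. Since $L=O(p\log(MT))$, the proposition follows. ∎
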